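# Generalization in Open-World Recommendation: A Bound That Does Not Count Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive collaborative filtering represents a query user as a weighted sum of the latent factors of $M_k$ key users. Wu et al. (2021) bound its generalization gap by a multiple of $\sqrt{M_q\ln M_k/T}$, for $M_q$ query users and $T$ ratings. This bound does not vanish for few-shot users and does not cover unseen users. We prove a bound of order $\sqrt{\Gamma\kappa/T}$, where $\Gamma$ measures how sharply the learned attention selects and $\kappa$ is a relative entropy. It holds for every data distribution, allows Lipschitz nonlinear decoders, and contains the earlier bound as the case of attention on user indices. We also determine the minimax rate for users who are mixtures of key users. With $n$-shot histories, $S$ rating levels, $T$ training users and sufficiently many key users, the excess squared error over the best inductive predictor has order $\min\{1,\sqrt{nS^n\ln M_k/T}\}$.

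## 1 Introduction

A deployed recommender keeps meeting users who were absent from its training data, and most of them have rated only a few items. The IDCF model of Wu et al. (2021) serves them by attending to a fixed set of key users with pretrained embeddings.

A guarantee for such a model should have two properties. First, *it should improve as users are added, even if each brings few ratings*. The bound of Wu et al. depends on the number of ratings per user, so it lacks this property. Second, *it should hold for users who never appear in training*. Their bound charges separately for every possible test user, and so becomes infinite in an open world.

Their bound is tight in the worst case over unconstrained weights, so an improvement must use the way in which the weights are computed. We therefore ask: *Which property of the learned attention can take the place of the number of users?*

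Our answer is the factor by which a query amplifies the weight of what it attends to. The contributions are these.

1) We prove a uniform generalization bound in terms of this factor (Theorem 1). It implies the bound of Wu et al. up to an absolute constant and removes their dot-product assumption. It covers unseen users and has no explicit dependence on the number of users.

2) In a mixture model of ratings, we show that attention expresses the best of all inductive predictors, and we learn that predictor at rate $\sqrt{nS^n\ln M_k/T}$ (Theorem 2).

3) We prove a matching lower bound, including the factor $n$ (Theorem 3).

## 2 Background

The key latents $\mathbf p_1,\dots,\mathbf p_{M_k}\in\mathbb R^d$, with $M_k\ge2$, are the rows of $\mathbf P_k$. A query user has a description $x$, such as an index, a feature vector or a rating history. A *relation model* maps $x$ to weights $\mathbf c(x)\in\mathbb R^{M_k}$ with $\|\mathbf c(x)\|_1\le H$. Its prediction for item $i$ is $f(\mathbf P_k^\top\mathbf c(x),i)$. The key latents and the decoder $f$ are fixed independently of the sample.

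The sample consists of $T$ independent triples $z_t=(x_t,i_t,r_t)$ from an arbitrary distribution $P$, with empirical distribution $P_T$. If $x$ ranges over $M_q$ fixed users, this is the sampling model of Wu et al. If each triple comes from a fresh user, the risk is the error on unseen users. We write $\mathcal D$ for expected loss and $\mathcal D_T$ for training loss, and make two assumptions.

- **(A1)** There are matrices $\mathbf A_i$ such that $|f(\mathbf p,i)-f(\mathbf p',i)|\le\|\mathbf A_i(\mathbf p-\mathbf p')\|_2$ and $\|\mathbf A_i\mathbf p_u\|_2\le B$ for all $u,i$.
- **(A2)** On the predictions attainable with $\|\mathbf c\|_1\le H$, the loss is $L$-Lipschitz and takes values in $[0,b]$.

For the dot product $f(\mathbf p,i)=\mathbf p^\top\mathbf q_i$, take $\mathbf A_i=\mathbf q_i^\top$. Then (A1) says that the key users' predicted ratings are bounded by $B$. Wu et al. state this hypothesis for query predictions, but their proof uses it for key predictions, and we follow the proof. For dot products and $M_q$ fixed users, their Theorem 2 gives, with probability at least $1-\delta$ and for all weights,

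$$
\mathcal D-\mathcal D_T=O\left(LHB\sqrt{\frac{M_q\ln M_k}{T}}+b\sqrt{\frac{\ln(1/\delta)}T}\right).\tag{1}
$$

Throughout, $C$ and $c$ denote positive absolute constants.

## 3 Methodology

We first write free weights and learned attention in a common form. We then state the bound and apply it to few-shot users. All proofs are in Appendix A.

### 3.1 Relation Models with Slots

Fix a finite set $\mathcal A$ of *slots* and a prior $G_0$ on it with full support. Slot $a$ has a score function $k_a(x)\ge0$ and a weight vector $\mathbf c_a$ with $\|\mathbf c_a\|_1\le H$. The trained object is a distribution $G$ on $\mathcal A$. Put

$$
Z_G(x)=\sum_aG(a)k_a(x),\qquad w_G(x,a)=\frac{k_a(x)}{Z_G(x)},\qquad G_x(a)=G(a)w_G(x,a).
$$

Thus $G_x$ is the attention of user $x$, and the relation model is $\mathbf c_G(x)=\sum_aG_x(a)\mathbf c_a$. We call $w_G$ the *lift*.

With $\bar P=(P+P_T)/2$ and $\alpha\in[1,2]$, define

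$$
\Gamma_\alpha(G)=\Big(\mathbb E_{x\sim\bar P}\,\mathbb E_{a\sim G_x}\,w_G(x,a)^\alpha\Big)^{1/\alpha},\qquad \kappa(G)=1+\mathrm{KL}(G\|G_0).
$$

If $Z_G(x)=0$, we set $\mathbf c_G(x)=0$ and regard the lift as infinite. The quantity $\Gamma_1-1$ is the average $\chi^2$-divergence of $G_x$ from $G$. In particular, $\Gamma_\alpha\ge\Gamma_1\ge1$.

### 3.2 Generalization Ability

**Theorem 1.** *Assume (A1) and (A2). With probability at least $1-\delta$, for all $G$ and all $\alpha\in[1,2]$,*

$$
|\mathcal D(G)-\mathcal D_T(G)|\le C\,LHB\sqrt{\frac{\Lambda\,\Gamma\,\kappa}{T}}+C(b+LHB)\sqrt{\frac{\ln(2/\delta)}T},\tag{2}
$$

*where $\Gamma=\Gamma_\alpha(G)$, $\kappa=\kappa(G)$ and*

$$
\Lambda=\min\Big\{\frac1{\alpha-1},\ \ln\Big(e+\frac T{\Gamma\kappa}\Big)\Big\}.
$$

*If all scores are at most $1$, the same holds with the observable quantity $\Gamma=\hat\Gamma_\alpha(G)=\big(\frac1T\sum_tZ_G(x_t)^{-\alpha}\big)^{1/\alpha}$.*

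At $\alpha=2$ we have $\Lambda=1$, so the rate is $\sqrt{\Gamma_2\kappa/T}$. The first corollary explains why $\Gamma$ acts as an effective number of users.

**Corollary 1.** *For $M_q$ fixed users, there is a set of slots and a prior such that every choice of weights equals some $\mathbf c_G$ with $\Gamma_2(G)=M_q$ and $\kappa(G)\le1+\ln(2M_k)$. Consequently, for $\delta\le1/2$, bound (1) holds for every decoder satisfying (A1).*

These index slots can be adjoined to any other set of slots, at a cost of $\ln2$ in $\kappa$. Each model then receives the smaller of the two bounds, so (2) need never be worse than (1) beyond a constant.

**Tightness.** Let the key users realize every pattern in $\{\pm B\}^m$ on $m=\lfloor\log_2M_k\rfloor$ items. Sample the $M_qm\ge2$ entries uniformly, and use the linear loss $L(HB+\hat r)$. The largest gap is $LHB\|P-P_T\|_1$, whose mean has order $LHB\min\{1,\sqrt{M_qm/T}\}$. Hence the product $\Gamma_2\kappa$ in (2) cannot be improved.

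**Parametrization.** Now let the scores be trained too. Let $\Theta$ lie in a Euclidean ball of radius $\beta$ in $\mathbb R^D$, and let $s(\theta,x)$ be $1$-Lipschitz in $\theta\in\Theta$.

**Corollary 2.** *Consider all models with finitely many slots and scores $k_a(x)=e^{s(\theta_a,x)}$. The number of slots, the $\theta_a\in\Theta$, the $\mathbf c_a$ and $G$ may all depend on the sample. With probability at least $1-\delta$, every such model satisfies (2) with $\alpha=2$ and*

$$
\kappa=1+\ln(2M_k)+D\ln(1+2\beta T).
$$

This covers softmax attention, $s(\theta,x)=\theta^\top\mathbf d_x$, on history embeddings with $\|\mathbf d_x\|_2\le1$. There $\Gamma_2\le e^{2\beta}$ for every user population, and the vectors $\theta_a$ may come from a network of any size. After rescaling, it also covers the affine scores in Eq. (4) of Wu et al., provided the inputs and parameters are bounded and the scores are bounded below by a positive constant.

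### 3.3 Optimal Learning for Few-Shot Users

Suppose ratings take $S\ge2$ levels in $[0,1]$, including $0$ and $1$. Key user $u$ has a known rating distribution $\rho_{ui}$ on item $i$, with mean $\hat r_{ui}=\mathbf p_u^\top\mathbf q_i$.

A query user has hidden weights $\mathbf c$, drawn from an unknown distribution $\mu$ on the simplex. Items $(i_0,\dots,i_n)$, with $n\ge1$, are drawn independently of $\mathbf c$ from an arbitrary joint distribution. Given these, the ratings $r_j\sim\sum_uc_u\rho_{ui_j}$ are independent.

The history is $x=((i_j,r_j))_{j=1}^n$ and the target is $r_0$. We observe $T$ independent users and use squared loss. Let $\mathcal D^*$ be the least risk over *all* functions of $(x,i_0)$.

Take the slots

$$
a=(u_0,\dots,u_n)\in[M_k]^{n+1},\qquad k_a(x)=\prod_{j=1}^n\rho_{u_ji_j}(r_j),\qquad\mathbf c_a=\mathbf e_{u_0}.\tag{3}
$$

With a uniform prior, Theorem 1 applies with $\kappa\le1+(n+1)\ln M_k$, whether or not the rating model is correct.

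**Theorem 2.** *Under the rating model, $G^*=\mathbb E_\mu\mathbf c^{\otimes(n+1)}$ satisfies $\mathcal D(G^*)=\mathcal D^*$ and $\mathbb E\hat\Gamma_1(G^*)\le S^n$. Moreover, a one-pass algorithm returns a relation model with*

$$
\mathbb E\,\mathcal D-\mathcal D^*\le8\sqrt{\frac{(n+1)S^n\ln M_k}{T}}.
$$

For fixed $n$, the error vanishes as users are added. The number of items plays no role, and different users need not have any item in common.

**Theorem 3.** *Let $T\ge nS^n$, $K_0=\sqrt{nS^nT}$ and $M_k\ge4K_0$. There are key users and an item distribution such that every learner has, for some $\mu$,*

$$
\mathbb E\,\mathcal D-\mathcal D^*\ge c\min\Big\{1,\sqrt{\frac{nS^n\ln(M_k/K_0)}T}\Big\}.
$$

Suppose $T\ge nS^n$ and $M_k\ge4(nS^nT)^{2/3}$. Then $\ln(M_k/K_0)\ge\frac14\ln M_k$, so the minimax excess risk is $\Theta(\min\{1,\sqrt{nS^n\ln M_k/T}\})$. As in (1), the latent dimension is unrestricted.

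## 4 Comparison with Existing Works

**Matrix Completion.** Besides (1), the closest bound is that of Moridomi et al. (2018) for $\ell_1/\ell_\infty$-constrained factorizations. Like the low-rank bounds of Srebro et al. (2004), it charges for every user. Bounds with side information (Ledent et al., 2021) avoid this cost, but concern predictors that are bilinear in fixed features.

**Attention and Mixtures of Experts.** Edelman et al. (2022) bound attention through weight norms, whereas Theorem 1 allows arbitrary nonnegative scores, including hard gates. Akretche et al. (2024) allow any $\epsilon$-locally private gate, but multiply the training risk by at least $e^{2\epsilon}$. Khalesi and Deylam Salehi (2026) study the information rate of the gate, with a generalization term involving the mutual information between sample and parameters.

When $k_a\le1$ and $Z_G\ge1/\Gamma$, vector contraction (Maurer, 2016) applied directly to the ratio gives $\Gamma\sqrt{\kappa/T}$. Theorem 1 gains a factor $\sqrt\Gamma$, without which (1) would not follow.

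**Mixture Models and Empirical Bayes.** Modeling users as mixtures is classical (Kleinberg and Sandler, 2004), and the benchmark $\mathcal D^*$ follows Robbins (1956). Yang et al. (2015) estimate smooth priors over VC classes from many tasks. Dictionary-based guarantees that assume no bound on density ratios (Orseau et al., 2017; Compton et al., 2026) depend polynomially on the dictionary size in the worst case. That size is $M_k^{n+1}$ here, and Theorem 2 depends only on its logarithm.

**Proof Techniques.** We represent attention by the exponential race of Maddison et al. (2014) and Li and El Gamal (2018). Replacing a mixture by samples is Maurey's method, used with relative entropy by Langford and Seeger (2001). Chatterjee and Diaconis (2018) relate density ratios to the number of samples needed. We also use PAC-Bayesian chaining (Audibert and Bousquet, 2007), offset symmetrization (Liang et al., 2015) and Maurer's contraction argument. Our contribution is to chain over the running time of one race shared by all users.

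Theorem 2 uses exponentiated gradient (Helmbold et al., 1998) on a likelihood shifted as in Chong et al. (2024). Theorem 3 embeds order $nS^n$ copies of the convex aggregation problem (Tsybakov, 2003).

## 5 Conclusions and Outlook

The number of users in (1) is the lift of one particular attention model, the one that reads user indices. Replacing it by the lift of the trained model gives a guarantee for few-shot and unseen users.

We do not know whether the logarithm $\Lambda$ is needed at $\alpha=1$. The algorithm of Theorem 2 stores $M_k^{n+1}$ weights, and a faster optimal algorithm would be useful.

## Appendix A: Proofs in Section 3

### A.1 Proof of Theorem 1

We use the Donsker–Varadhan inequality

$$
\mathbb E_Q\varphi\le\mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^\varphi.\tag{4}
$$

We may assume $\ln(2/\delta)\le T$, since the gap is at most $b$.

For $z=(x,i,r)$, put $v_a(z)=\mathbf A_i\mathbf P_k^\top\mathbf c_a/(HB)$ and $y_G(z)=\sum_aG_x(a)v_a(z)$. Then $\|v_a\|_2\le1$. By (A1) and (A2), the loss of $G$ equals

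$$
l_0(z)+LHB\,\ell_z(y_G(z)).
$$

Here $l_0$ is the loss of $\mathbf c=0$. The function $\ell_z$ vanishes at $0$ and is $1$-Lipschitz on the convex hull of $0$ and the $v_a(z)$. Hoeffding's inequality controls $(P-P_T)l_0$, so it remains to control $(P-P_T)\ell(y_G)$.

**Step 1: a race shared by all users.** Give each slot $a$ an independent Poisson process of rate $G(a)$, with first arrival time $E_a$. Let $Q_G^s$ be the law of these processes up to time $s$, and write $\mathbb E_G$ for expectation over them. The arrival counts are sufficient statistics and are independent Poisson variables. Hence

$$
\mathrm{KL}(Q_G^s\|Q_{G_0}^s)=s\,\mathrm{KL}(G\|G_0).\tag{5}
$$

The *winner* for $x$ is the slot that minimizes $E_a/k_a(x)$. These ratios are independent exponentials with rates $G(a)k_a(x)$. The winner therefore has law $G_x$ and is independent of the minimum, which is exponential with rate $Z_G(x)$. Given that $a$ wins, its arrival time is exponential with mean $w_G(x,a)$.

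For $j\ge1$, the winner thus arrives after time $2^{j-1}$ with probability

$$
\psi_j(x)=\sum_aG_x(a)\exp\big(-2^{j-1}/w_G(x,a)\big).
$$

Set $\psi_0=1$. Where $Z_G(x)=0$, set $\psi_j(x)=1$ for all $j$.

For $j\ge0$, let $F_j(z)=v_a(z)$, where $a$ minimizes $E_a/k_a(x)$ among the slots with $k_a(x)>0$ and $E_a\le2^j$. Set $F_j(z)=0$ if there is no such slot, and set $F_{-1}=0$. The increment $\Delta_j=F_j-F_{j-1}$ is a function of the processes up to time $2^j$, and this function does not depend on $G$.

Once the winner has arrived, $F_j$ equals its value. With $y_G^J=\sum_{j<J}\mathbb E_G\Delta_j=\mathbb E_GF_{J-1}$, we obtain

$$
\mathbb E_G\|\Delta_j\|_2^2\le4\psi_j,\qquad\|y_G-y_G^J\|_2\le2\psi_J.\tag{6}
$$

**Step 2: all time scales at once.** A *schedule* consists of an integer $J\ge0$ and numbers $\lambda_0,\dots,\lambda_{J-1}\in2^{\mathbb Z}$ with $\lambda_j\ge\sqrt{2^j/T}$ and $\sum_j\lambda_j\le7$. For a distribution $G$ and a schedule, put

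$$
V(x)=4\sum_{j<J}\lambda_j\psi_j(x)\in[0,28],\qquad\Omega=\sum_{j<J}\frac{2^j\kappa}{\lambda_jT}.
$$

Suprema below range over all $G$ and all schedules.

Fix the sample, and let $\xi_t\sim N(0,\frac\pi2I)$ be independent. The variable

$$
U_{j,\lambda}=\mathbb E_{G_0}\exp\sum_t\Big(\lambda\langle\xi_t,\Delta_j(z_t)\rangle-\lambda^2\|\Delta_j(z_t)\|_2^2\Big)
$$

has mean at most $1$, because $\pi/4\le1$. By (4), (5), (6) and $\ln U\le U$, every $G$ satisfies

$$
\frac1T\sum_t\langle\xi_t,\mathbb E_G\Delta_j(z_t)\rangle\le4\lambda P_T\psi_j+\frac{2^j\kappa+U_{j,\lambda}}{\lambda T}.
$$

Sum over $j<J$, and bound the terms in $U$ by their sum over all admissible pairs $(j,\lambda)$. This gives

$$
\mathbb E_\xi\sup\Big[\frac1T\sum_t\langle\xi_t,y_G^J(z_t)\rangle-P_TV-\Omega\Big]\le\sum_{j\ge0}\frac{2}{\sqrt{2^jT}}\le\frac7{\sqrt T}.\tag{7}
$$

**Step 3: contraction and concentration.** Let $\sigma$ be a uniform sign. Consider any family of pairs $(\Psi,y)$ with $\Psi$ real and bounded above. Since $\mathbb E|\langle\xi,v\rangle|=\|v\|_2$,

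$$
\begin{aligned}
\mathbb E\sup[\Psi+\sigma\ell_z(y)]&=\tfrac12\sup[\Psi+\Psi'+\ell_z(y)-\ell_z(y')]\\
&\le\tfrac12\mathbb E\sup[\Psi+\Psi'+|\langle\xi,y-y'\rangle|]\\
&=\mathbb E\sup[\Psi+\langle\xi,y\rangle].
\end{aligned}
$$

The last equality holds because the two pairs can be interchanged and $\xi$ is symmetric. Applying this for one $t$ at a time shows that (7) also holds with $\sigma_t\ell_{z_t}(y_G^J(z_t))$ in place of the inner products.

Define

$$
X_\pm=\sup\big[\pm(P-P_T)\ell(y_G^J)-(P+P_T)V-2\Omega\big].
$$

By Jensen's inequality, replacing $P$ by an independent empirical distribution $P_T'$ can only increase the mean. The term $(P_T'+P_T)V$ is unchanged when $z_t$ and $z_t'$ are swapped. We may therefore insert random signs and split the supremum in two, which gives $\mathbb EX_\pm\le14/\sqrt T$.

Changing one observation changes $X_\pm$ by at most $30/T$. Apply McDiarmid's inequality, together with (6) and Hoeffding's inequality for $l_0$. With probability at least $1-\delta/2$, for all $G$ and all schedules,

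$$
|\mathcal D-\mathcal D_T|\le LHB\Big(8\sum_{j<J}\lambda_j\bar P\psi_j+2\Omega+4\bar P\psi_J\Big)+C(b+LHB)\sqrt{\frac{\ln(2/\delta)}T}.\tag{8}
$$

**Step 4: bounding the tails.** We need a nonincreasing sequence $\tau_j\in(0,1]$ with $\tau_0=1$ and

$$
\bar P\psi_j\le2\tau_j+\frac{2^j\kappa+\ln(2/\delta)}T\qquad(j\ge1).\tag{9}
$$

For the first assertion of the theorem, take $\tau_j=\bar P\psi_j$.

For the second assertion, put $s=2^{j-1}$ and $\tau_j=P_Te^{-sZ_G}$. Since $w_G\le1/Z_G$, we have $\psi_j\le e^{-sZ_G}$. Let $Y(x)\in[0,1]$ be the product of $1-k_a(x)$ over all arrivals up to time $s$. Then $\mathbb E_GY=e^{-sZ_G}$.

For fixed arrivals, $e^{-y}\le1-y/2$ on $[0,1]$ implies that $\exp(\frac T2PY-TP_TY)$ has mean at most $1$ over the sample. Average this over $Q_{G_0}^s$, and apply Markov's inequality and then (4). With probability at least $1-\delta2^{-j-1}$, every $G$ satisfies

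$$
Pe^{-sZ_G}\le2\tau_j+\frac{2\big(s\,\mathrm{KL}(G\|G_0)+\ln(2^{j+1}/\delta)\big)}T.
$$

A union bound over $j\ge1$ gives (9) for all $G$, with probability at least $1-\delta/2$.

**Step 5: choosing the schedule.** The numbers $\lambda_j^*=\sqrt{2^j\kappa/(T\tau_j)}$ grow by a factor of at least $\sqrt2$ at each step. Let $J$ be the first index with $\lambda_J^*>1$. For $j<J$, round $\lambda_j^*$ up to a power of two, $\lambda_j\le1$. This is a schedule, since $\lambda_j\ge\sqrt{2^j/T}$ and $\sum_j\lambda_j\le2/(1-2^{-1/2})<7$.

Put $\varepsilon_j=\sqrt{2^j\tau_j\kappa/T}$. Then $\tau_J\le\varepsilon_J$, and for $j<J$,

$$
\lambda_j\tau_j\le2\varepsilon_j,\qquad\frac{2^j\kappa}T\le\frac{2^j\kappa}{\lambda_jT}\le\varepsilon_j.
$$

If $J\ge1$, we also have $2^J\kappa/T\le2\varepsilon_{J-1}$ and $2^J\le2T/\kappa$. By (9), the bracket in (8) is at most

$$
C\sqrt{\frac\kappa T}\sum_{j\le J}\sqrt{2^j\tau_j}+\frac{C\ln(2/\delta)}T.\tag{10}
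$$

Uniformly in $w>0$ and $\alpha\in[1,2]$, we have $\sum_{j\ge1}2^{j\alpha}e^{-2^{j-1}/w}\le Cw^\alpha$. Hence $\sum_{j\ge1}2^{j\alpha}\tau_j\le C\Gamma^\alpha$ in both cases.

The indices with $2^j\le\Gamma$ contribute at most $4\sqrt\Gamma$ to the sum in (10). Let $I$ be the set of remaining indices. They satisfy $\Gamma<2^j\le2T/\kappa$, so

$$
\sum_{j\in I}2^{j(1-\alpha)}\le\Gamma^{1-\alpha}\min\Big\{\frac1{1-2^{1-\alpha}},\,|I|\Big\}\le C\,\Gamma^{1-\alpha}\Lambda.
$$

By Cauchy–Schwarz, they contribute at most $C\sqrt{\Gamma^\alpha\cdot\Gamma^{1-\alpha}\Lambda}=C\sqrt{\Gamma\Lambda}$. Since $\Lambda\ge1$ and $\ln(2/\delta)\le T$, this proves (2). ∎

### A.2 Proofs of Corollaries 1 and 2

For Corollary 1, use slots $(u',\mathbf v)\in[M_q]\times\{\pm H\mathbf e_u:u\in[M_k]\}$, with score $\mathbf 1\{x=u'\}$, weight vector $\mathbf v$ and uniform prior. The weight vector of user $u'$ is a convex combination $\sum_{\mathbf v}\nu_{u'}(\mathbf v)\mathbf v$. Set $G(u',\mathbf v)=\nu_{u'}(\mathbf v)/M_q$.

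Then $\mathbf c_G$ has the required values, every attended slot has lift $M_q$, and $G/G_0\le2M_k$. Integrating (2) over $\delta$ bounds the mean of the largest gap by $CLHB\sqrt{M_q\ln M_k/T}+Cb/\sqrt T$. McDiarmid's inequality then gives (1).

For Corollary 2, fix a $1/T$-net of $\Theta$ with at most $(1+2\beta T)^D$ points. Apply Theorem 1 to the product of this net with $\{\pm H\mathbf e_u\}$, under the uniform prior.

Given a model, split each $\mathbf c_a$ into vertices as above. This changes neither the predictions nor the lifts. Then round each $\theta_a$ to the net and merge identical slots. Rounding changes the lifts and attention weights by factors in $[e^{-2/T},e^{2/T}]$. Thus $\Gamma_2$ changes by a bounded factor, and each loss changes by at most $LHB(e^{2/T}-1)\le7LHB/T$. ∎

### A.3 Proof of Theorem 2

**Capacity.** Given the items, the ratings have joint law

$$
\mathbb E_\mu\prod_{j=0}^n\sum_uc_u\rho_{ui_j}(r_j)=\sum_aG^*(a)\prod_{j=0}^n\rho_{u_ji_j}(r_j).
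$$

Hence $\mathbb E[r_0\mid x,i_0]=\sum_aG_x^*(a)\hat r_{u_0i_0}$, which is the prediction of $G^*$. Also, $Z_{G^*}(x)$ is the conditional probability of $\mathbf r=(r_1,\dots,r_n)$. This vector takes at most $S^n$ values, so $\mathbb E[1/Z_{G^*}]\le S^n$.

**Algorithm.** Replace each target $r_0$ by a Bernoulli variable $\tilde r_0$ with mean $r_0$. The outcome $o=(\mathbf r,\tilde r_0)$ takes $K=2S^n$ values. Given the items of user $t$, define

$$
p_a(\mathbf r,1)=k_a(x)\hat r_{u_0i_0},\qquad p_a(\mathbf r,0)=k_a(x)(1-\hat r_{u_0i_0}).
$$

The outcome $o_t$ has law $p^*=\sum_aG^*(a)p_a$. Start from the uniform distribution $G_1$, and for a parameter $\gamma>0$ set

$$
p_t=\sum_aG_t(a)p_a,\quad q_t=p_t+\gamma,\quad g_t(a)=\frac{p_a(o_t)}{q_t(o_t)},\quad G_{t+1}(a)\propto G_t(a)e^{\gamma g_t(a)}.
$$

The output is the relation model $\frac1T\sum_{t\le T}\mathbf c_{G_t}$.

**Analysis.** We have $0\le\gamma g_t\le1$, and $e^y\le1+y+y^2$ on $[0,1]$. Telescoping the logarithms of the normalizers gives

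$$
\sum_t\big[\langle G^*-G_t,g_t\rangle-\gamma\langle G_t,g_t^2\rangle\big]\le\frac{\ln|\mathcal A|}\gamma.
$$

Since $p_a\le1$, we have $\langle G_t,g_t^2\rangle\le1/q_t(o_t)$. The $t$-th summand is therefore at least $(p^*-q_t)(o_t)/q_t(o_t)$. Given the past and the current items, this has mean $\chi_t-K\gamma$, where $\chi_t=\sum_o(p^*-q_t)^2/q_t$. Thus

$$
\frac1T\sum_t\mathbb E\chi_t\le\frac{\ln|\mathcal A|}{\gamma T}+K\gamma.\tag{11}
$$

For fixed $\mathbf r$, let $\theta$ and $\theta_t$ be the polar angles of the planar vectors $\sqrt{p^*(\mathbf r,\cdot)}$ and $\sqrt{p_t(\mathbf r,\cdot)}$, with angle $0$ for the zero vector. The two predictions are $\sin^2\theta$ and $\sin^2\theta_t$, and they differ by at most $|\sin(\theta-\theta_t)|$. The squared distance between the two vectors is at least $Z_{G^*}(x)\sin^2(\theta-\theta_t)$.

Sum over $\mathbf r$, and note that $G_t$ is independent of the items of user $t$. We get

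$$
\mathbb E\,\mathcal D(G_t)-\mathcal D^*\le\mathbb E\sum_o(\sqrt{p^*}-\sqrt{p_t})^2\le2\mathbb E\chi_t+2K\gamma.
$$

The last step uses $(\sqrt{p^*}-\sqrt{q_t})^2\le(p^*-q_t)^2/q_t$ and $(\sqrt{q_t}-\sqrt{p_t})^2\le\gamma$.

By convexity and (11), the output has expected excess risk at most $2\ln|\mathcal A|/(\gamma T)+4K\gamma$. Take $\gamma=\sqrt{\ln|\mathcal A|/(2KT)}$ and use $\ln|\mathcal A|=(n+1)\ln M_k$. ∎

### A.4 Proof of Theorem 3

**Construction.** Let $m=\lfloor\log_2(M_k/(2K_0))\rfloor$, so that $m\ge1$ and $m\ge c\ln(M_k/K_0)$. Let $h\ge1$ be the least power of two with $h^2\ge T/(nS^nm)$. Let $\mathsf W$ be an $h\times h$ Hadamard matrix.

On history items, identify the rating levels with $\mathbb Z_S$. Let $\mathcal Y\subset\mathbb Z_S^n$ consist of the vectors whose coordinate sum lies in $\{0,2,\dots,2\lfloor S/2\rfloor-2\}$ modulo $S$. Then $S^n/3\le|\mathcal Y|\le S^n/2$, and no two members differ by a standard basis vector.

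A *context* $e=(e_1,e_2,e_3)$ is uniform on $[n]\times[h]\times[m]$, and its items are $i_j=(e,j)$ for $0\le j\le n$. There are two kinds of key users.

- One background key rates history items uniformly and rates target items $0$.
- There is a key $(y,j_1,j_2,\mathbf s)$ for each $y\in\mathcal Y$, $j_1\in[n]$, $j_2\in[h]$ and $\mathbf s\in\{\pm1\}^m$. It rates target items $1$. On history item $(e,j)$, it gives $y_j+1$ with probability $\mathbf 1\{j_1=e_1\}(2+\mathsf W_{e_2j_2}s_{e_3})/12$, and gives $y_j$ otherwise.

Since $h\le2\sqrt{T/(nS^n)}$, the number of keys is $|\mathcal Y|nh2^m+1\le K_02^m+1\le M_k$. Add duplicates to reach $M_k$. The mean ratings have the form $\mathbf p_u^\top\mathbf q_i$ with $d=M_k$.

Let $\omega=(\omega_{y,j_1,j_2,j_3})$ be an array of $N_0=|\mathcal Y|nhm$ signs. A user of *type* $y$ has uniform weights on the $nh$ keys $(y,j_1,j_2,\omega_{y,j_1,j_2,\cdot})$. The population $\mu_\omega$ gives each type mass $1/(2S^n)$, and gives the remaining mass $\eta\in[\frac12,1]$ to the background key.

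In context $e$, a user of type $y$ increments the coordinates of $y$ independently, each with probability

$$
\pi_{y,e}=\frac{2+\phi_{y,e}}{12n}\in\Big[\frac1{12n},\frac1{4n}\Big],\qquad\phi_{y,e}=\frac1h\sum_{j_2}\mathsf W_{e_2j_2}\,\omega_{y,e_1,j_2,e_3}.
$$

**Separation.** For $v\in\{0,1\}^n$, put $Q_\pi(v)=\pi^{|v|}(1-\pi)^{n-|v|}$. The optimal predictor is $f_\omega=g/(g+2\eta)$, where

$$
g_e(\mathbf r)=\sum_{v:\ \mathbf r-v\in\mathcal Y}Q_{\pi_{\mathbf r-v,e}}(v)\le\Big(1+\frac1{4n}\Big)^n\le2.
$$

The derivative of $g/(g+2\eta)$ is at least $1/16$ on $[0,2]$.

Take $\mathbf r\in\mathcal Y$. The term $v=0$ has derivative in $\pi$ of magnitude at least $3n/4$. Terms with $|v|=1$ do not occur. A term with $|v|=k\ge2$ has derivative of magnitude at most $k(4n)^{1-k}$, and

$$
\sum_{k\ge2}\binom nk k(4n)^{1-k}\le n(e^{1/4}-1)<0.3n.
$$

Each shift $\mathbf r\mapsto\mathbf r-v$ is injective. For two arrays $\omega$ and $\omega'$, the triangle inequality in $\ell_2(\mathcal Y)$ therefore gives

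$$
\|g_e-g_e'\|_2\ge0.45\,n\,\|\pi_{\cdot,e}-\pi'_{\cdot,e}\|_2\ge\tfrac1{30}\|\phi_{\cdot,e}-\phi'_{\cdot,e}\|_2.
$$

Orthogonality of $\mathsf W$ gives $\sum_{y,e}(\phi_{y,e}-\phi'_{y,e})^2=4d_H(\omega,\omega')/h$, where $d_H$ is Hamming distance. Let $\|\cdot\|$ be the $L_2$ norm for the uniform distribution on the $nhmS^n\le3N_0$ pairs $(e,\mathbf r)$. Then

$$
\|f_\omega-f_{\omega'}\|^2\ge\frac{c\,d_H(\omega,\omega')}{N_0h}.\tag{12}
$$

Because $\eta\ge\frac12$, any predictor $\hat f$ has excess risk at least $\frac12\|\hat f-f_\omega\|^2$. Let $f_{\hat\omega}$ be a nearest member of the family to $\hat f$. Then $\|f_{\hat\omega}-f_\omega\|\le2\|\hat f-f_\omega\|$. By (12), the excess risk is at least $c\,d_H(\hat\omega,\omega)/(N_0h)$.

**Testing.** Suppose $\omega$ and $\omega'$ differ only at $(y,j_1,j_2,j_3)$. Revealing each user's type can only increase the relative entropy between the two sample laws.

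A user is affected only if the type is $y$ and $(e_1,e_3)=(j_1,j_3)$, which has probability $1/(2S^nnm)$. In that case $|\pi-\pi'|=1/(6nh)$, and the $n$ history ratings have relative entropy at most

$$
n\,\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac4{9h^2}.
$$

The full samples thus have relative entropy at most $2T/(9nS^nmh^2)\le2/9$. By Pinsker's inequality, their total variation distance is at most $1/3$.

Now let $\omega$ be uniform, as in Assouad's argument. Any estimate of a single sign errs with probability at least $\frac12(1-\frac13)=\frac13$, so $\mathbb E\,d_H(\hat\omega,\omega)\ge N_0/3$. Some $\omega$ therefore has expected excess risk at least $c/h$. Finally, $h\le\max\{1,2\sqrt{T/(nS^nm)}\}$, which gives the stated bound. ∎
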